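\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Fast computation of Chebyshev coefficients of analytic functions on nearly optimal ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev coefficient $a_n$ of an analytic function is an integral over a Bernstein ellipse. The ellipse that is least sensitive to relative errors $\epsilon$ in the samples depends on $n$. With a separate ellipse for each coefficient, the known method for $a_0,\ldots,a_N$ has quadratic cost, while a single FFT may lose all relative accuracy. We show that speed and accuracy can be had together. Let the function be analytic on and inside a given Bernstein ellipse, and let $A>1$. For small $\epsilon$ and large $N$, all of $a_0,\ldots,a_N$ can be computed to within $A$ times the error bounds of their own optimal ellipses in that region, by FFTs of total length $\mathcal{O}(N\log\epsilon^{-1})$. The implied constant depends only on $A$. Given an upper bound for the function on the outer ellipse, a deterministic algorithm finds the radii and the numbers of nodes by itself and certifies its output. It takes $\mathcal{O}(D_*\log(D_*/\epsilon))$ samples, where the explicit quantity $D_*\ge N$ reflects the quality of the bound. Finally, for fixed $A$ and small $\epsilon$, every deterministic algorithm of this accuracy needs on the order of $N\log\epsilon^{-1}$ samples in the worst case, even for $a_N$ alone. Arithmetic on the samples is assumed to be exact.
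\end{abstract}

{\bf Keywords:} Chebyshev coefficients, analytic functions, condition number, FFT, optimal recovery.

\vspace{0.05in}

{\bf AMS classifications:} 42C10, 65E05, 65T50, 65Y20.

\section{Introduction}\label{sec:intro}

The Chebyshev coefficients of an analytic function decay so quickly that an FFT of samples on $[-1,1]$ soon returns nothing but noise. Wang and Huybrechs \cite{WH} showed that the small coefficients can often be recovered to nearly full relative accuracy from samples in the complex plane. Their accurate method uses a different contour for each coefficient, and so gives up the speed of the FFT. The purpose of this paper is to show that this sacrifice is unnecessary, and to determine how many samples the accuracy really costs.

Two lines of earlier work meet here. One concerns the conditioning of contour integrals, and the other fast arithmetic with badly scaled polynomials. We review both before stating the results.

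\subsection{Accurate computation of coefficients by contour integrals}

Lyness and Sande \cite{LS} used the FFT to compute Taylor coefficients from values on a circle, and Fornberg \cite{F} proposed a heuristic search for the radius. Bornemann \cite{B} analyzed the radius that minimizes the condition number of the $n$-th Cauchy integral. He found its dependence on $n$ to be so strong that it ``puts the FFT effectively out of business'' \cite[\S1]{B}. Bornemann and Wechslberger \cite{BW} later optimized over non-circular contours, again for one coefficient at a time.

The Chebyshev analogue was developed in \cite{WH}. Let $z(u)=\frac12(u+u^{-1})$, and let the Bernstein ellipse $\E_\rho$ be the image of the circle $|u|=\rho$ under this map. If $f=\frac12a_0+\sum_{n\ge1}a_nT_n$ is analytic on and inside $\E_R$, then for $1\le\rho\le R$
\begin{equation}\label{eq:an}
a_n=\frac1{\pi\rho^n}\int_0^{2\pi}f(z(\rho e^{i\theta}))e^{-in\theta}\,d\theta .
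\end{equation}
Relative errors of size $\epsilon$ in $f$ change this integral by up to $\epsilon M(\rho)\rho^{-n}$, where
\begin{equation}\label{eq:M}
M(\rho)=\frac1\pi\int_0^{2\pi}|f(z(\rho e^{i\theta}))|\,d\theta .
\end{equation}
The best error bound on offer is therefore $\epsilon\omega_n$, with
\begin{equation}\label{eq:omega}
\omega_n=\min_{1\le\rho\le R}M(\rho)\rho^{-n}.
\end{equation}
A minimizer $\rho^*(n)$ is called an \emph{optimal radius}. If $a_n\neq0$, then $\kappa^*(n)=\omega_n/|a_n|$ is the optimal condition number. Wang and Huybrechs prove that $\log M$ is convex in $\log\rho$, describe $\rho^*(n)$ for several classes of functions, and find that $\kappa^*(n)$ is small in many examples.

They offer two strategies \cite[\S4]{WH}. The first applies one FFT on one ellipse. It can work well for a function with a pole, but in general the relative errors may be exponentially large. The second applies a trapezoidal rule with more than $n$ nodes on $\E_{\rho^*(n)}$ for each $n\le N$. When the radii are distinct, this takes more than $N^2/2$ samples. Two questions are left open in \cite[\S7]{WH}: whether the optimal radius can be found automatically, and how the number of nodes should be chosen.

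\subsection{Fast methods for coefficients of widely varying size}

A similar conflict arises in floating point arithmetic with polynomials. Van der Hoeven \cite{vdH} stabilized fast multiplication by cutting the Newton polygon into pieces and rescaling each piece; see Bui \cite{Bui} for recent work. Closest to our Lemma \ref{lem:cover} is a result of Imbach and Moroz \cite[Lemma 2.1]{IM}. For a polynomial of degree $d$ they split the plane into rings, on each of which one block of monomials dominates, such that the block lengths add up to $\mathcal{O}(d)$.

We borrow the idea that convexity keeps the total size of the blocks linear. In those works, however, the coefficients are the input, so the Newton polygon is known and small terms can simply be dropped. Here the coefficients are unknown, and all of them contribute to every sample.

\subsection{Main results and outline}

Write $L=\log\epsilon^{-1}$, and let $A>1$ be the factor by which we allow the optimal condition numbers to be exceeded.

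In \S\ref{sec:trap} we bound the error of the trapezoidal rule with $m$ nodes without the sampling condition $m>n$ imposed in \cite{B,WH}. In \S\ref{sec:fast} we deduce the main result, Theorem \ref{thm:main}. For every $f\not\equiv0$ analytic on and inside $\E_R$ there are FFTs, on ellipses determined by $M$, of total length at most
\[
4L\Big(\frac{N}{\log A}+\frac1{\log\rho_0}\Big)+N+1,
\]
that deliver each of $a_0,\ldots,a_N$ with error at most $(1+3/L)A\epsilon\omega_n$. Here $\rho_0\in(1,R]$ is any radius with $M(\rho_0)\le AM(1)$, so it does not depend on $N$. No regularity of growth is assumed. For the entire functions of \cite[Thm.~3.6]{WH} we give explicit contours, and the factor $L$ improves to $\sqrt L$ as $N\to\infty$.

In \S\ref{sec:auto} we remove the need to know $M$. For small $\epsilon$ and $N\ge\max\{2,1/\log R\}$, Theorem \ref{thm:auto} attains the error bound $A\epsilon\omega_n$ from samples of $f$, the radius $R$ and one number $B\ge M(R)$. This answers both questions of \cite{WH} whenever such a bound is available. A deterministic algorithm cannot do without some information of this kind. A poor bound increases the cost but does not affect the accuracy.

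In \S\ref{sec:lower} we prove that any deterministic algorithm that computes $a_N$ with error $A\epsilon\omega_N$, from samples anywhere in the plane, needs at least $\frac N8(L/\log(1300A)-2)$ samples in the worst case. For small $\epsilon$, the order $NL$ is thus the best possible. We conclude in \S\ref{sec:conclusion}.

All these results measure accuracy against the optimal ellipses. They give small relative errors when $\kappa^*(n)$ is moderate, and they do not reduce $\kappa^*(n)$ when it is large.

\section{The trapezoidal rule without the sampling condition}\label{sec:trap}

\subsection{Chebyshev coefficients and the error model}\label{sec:model}

Unless stated otherwise, $f\not\equiv0$ is analytic on and inside $\E_R$ with $1<R<\infty$, and $H=\log R$. With the convention $a_{-k}=a_k$ we have the Laurent series
\[
g(u):=f(z(u))=\frac12\sum_{k\in\mathbb Z}a_ku^k,\qquad R^{-1}\le|u|\le R .
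\]
We use \eqref{eq:M} on this whole annulus and put
\[
\phi(t)=\log M(e^t),\qquad -H\le t\le H .
\]
The function $\phi$ is continuous and even. It is convex and nondecreasing on $[0,H]$, by the version of Hardy's convexity theorem in \cite[Thm.~3.3]{WH}, and hence convex on $[-H,H]$. For a function $\psi$ and a real number $x$ we write
\[
\psi_x(t)=\psi(t)-xt .
\]
In this notation $\log\omega_n=\min_{[0,H]}\phi_n$, and Cauchy's estimate reads
\begin{equation}\label{eq:cauchy}
|a_k|\le e^{\phi_k(s)},\qquad k\in\mathbb Z,\quad |s|\le H .
\end{equation}

We fix two conventions.
\begin{itemize}
\item As in the stability analysis of \cite{B,WH}, a \emph{sample} at $z$ is any number $\hat f(z)$ with $|\hat f(z)-f(z)|\le\epsilon|f(z)|$, where $0<\epsilon<1$. All other arithmetic is exact, and an elementary function counts as one operation.
\item Taking $R$ finite loses little. If $f$ is entire and transcendental, then $\omega_0,\ldots,\omega_N$ are the minima over all $\rho\ge1$ once $R$ is large enough. If $f$ is analytic only inside $\E_{\rho_{\max}}$, then by the monotonicity of $M$ the number $\omega_n$ exceeds the infimum over $1\le\rho<\rho_{\max}$ by at most the factor $(\rho_{\max}/R)^n$.
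\end{itemize}

\subsection{Aliasing and perturbation errors}

The trapezoidal rules for \eqref{eq:an} and \eqref{eq:M} are
\[
a_n(m,\rho)=\frac2{m\rho^n}\sum_{j=0}^{m-1}g(\rho e^{2\pi ij/m})e^{-2\pi ijn/m},
\qquad
M_m(\rho)=\frac2m\sum_{j=0}^{m-1}|g(\rho e^{2\pi ij/m})| .
\]
A hat indicates that samples replace the exact values. Clearly
\begin{equation}\label{eq:noise}
|\hat a_n(m,\rho)-a_n(m,\rho)|\le\epsilon\rho^{-n}M_m(\rho),\qquad
|\hat M_m(\rho)-M_m(\rho)|\le\epsilon M_m(\rho).
\end{equation}
The number $\rho^n\hat a_n(m,\rho)$ depends only on $n$ modulo $m$. One FFT of length $m$ therefore provides it for all $n$.

As in bandpass sampling \cite{VSW}, the required $m$ is governed by the width of the band of significant frequencies, wherever that band lies. The next lemma expresses this in terms of $\phi$. Its first part is the classical aliasing estimate for a strip (see \cite{TW}), centered at the frequency $n$.

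\begin{lemma}\label{lem:local}
Let $h>0$, $[t-h,t+h]\subset[-H,H]$ and $\rho=e^t$, and put
\[
\Lambda_x=\max_{|s-t|\le h}e^{\phi_x(s)} .
\]
Then for all integers $m\ge1$, $n\ge0$ and all real $x$,
\begin{align}
|a_n(m,\rho)-a_n|&\le\frac{2\Lambda_n}{e^{mh}-1},\label{eq:alias}\\
|M_m(\rho)-M(\rho)|&\le\frac{\pi}{mh}\,\rho^x\Lambda_x .\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
Inserting the Laurent series gives $a_n(m,\rho)=\sum_{l\in\mathbb Z}a_{n+lm}\rho^{lm}$. For $l\ne0$, use \eqref{eq:cauchy} at $s=t+h\operatorname{sign}l$ to get $|a_{n+lm}|\rho^{lm}\le\Lambda_ne^{-|l|mh}$. Summing over $l\neq0$ proves \eqref{eq:alias}.

The function $G(w)=g(e^w)e^{-xw}$ is analytic for $|\operatorname{Re}w|\le H$. Its modulus has period $2\pi i$, and $\frac1\pi\int_0^{2\pi}|G(s+i\theta)|\,d\theta=e^{\phi_x(s)}$. By Cauchy's formula,
\[
|G'(t+i\theta)|\le\frac1{2\pi h}\int_0^{2\pi}|G(t+i\theta+he^{i\vartheta})|\,d\vartheta .
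\]
Integrating over $\theta$ shows that the periodic Lipschitz function $k(\theta)=|G(t+i\theta)|$ satisfies $\frac1\pi\int_0^{2\pi}|k'|\le\Lambda_x/h$. On the interval $I_j$ of length $2\pi/m$ centered at $\theta_j=2\pi j/m$ we have
\[
\Big|\frac{2\pi}mk(\theta_j)-\int_{I_j}k\Big|\le\frac\pi m\int_{I_j}|k'| .
\]
Summing over $j$ and multiplying by $\rho^x/\pi$ gives \eqref{eq:mean}.
\end{proof}

\begin{corollary}\label{cor:local}
If in addition $mh\ge\lambda>0$, then
\begin{equation}\label{eq:epslambda}
|\hat a_n(m,\rho)-a_n|\le\epsilon_\lambda\Lambda_n,\qquad
\epsilon_\lambda:=\Big(1+\frac\pi\lambda\Big)\epsilon+\frac2{e^\lambda-1}.
\end{equation}
\end{corollary}
\begin{proof}
By \eqref{eq:mean} with $x=n$ we have $\rho^{-n}M_m(\rho)\le(1+\pi/\lambda)\Lambda_n$. Now combine \eqref{eq:noise} and \eqref{eq:alias}.
\end{proof}

\section{A strategy that is both fast and accurate}\label{sec:fast}

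\subsection{Sharing contours between coefficients}

By Corollary \ref{cor:local}, an interval $J$ of values of $\log\rho$ serves every index $n$ for which $\phi_n$ is nearly minimal throughout $J$. The number of nodes it needs is proportional to $1/|J|$. We thus look for intervals that serve all $n\le N$ and whose reciprocal lengths have a small sum. For later use we treat a general convex function.

\begin{lemma}\label{lem:cover}
Let $\Psi$ be continuous, convex and nondecreasing on $[0,H]$. Let $N\ge1$ and $\alpha>0$, and let $0<\tau\le H$ satisfy $\Psi(\tau)\le\Psi(0)+\alpha$. Then there are closed intervals $J_1,\ldots,J_K\subset[0,H]$ with
\[
K\le\min\Big\{N+1,\ 1+\sqrt{NH/\alpha}\Big\},\qquad
\sum_{k=1}^K\frac1{|J_k|}\le\frac N\alpha+\frac1\tau,
\]
such that for each integer $0\le n\le N$ the inequality
\begin{equation}\label{eq:served}
\Psi_n(t)\le\min_{[0,H]}\Psi_n+\alpha
\end{equation}
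holds throughout one of them.
\end{lemma}
\begin{proof}
Consider the pairs $(t,x)$ such that $t$ minimizes $\Psi_x$ on $[0,H]$. They form the graph of $\Psi'$, completed by vertical pieces at the jumps and at the endpoints. This is a continuous curve along which both coordinates are nondecreasing \cite[\S24]{Ro}. It contains $(0,0)$ and a point $(t_0,x_0)$ with $x_0=N$. Let $\Gamma$ be the arc between these two points.

Suppose that $(t',x')$ precedes $(t'',x'')$ on $\Gamma$ and that $x'\le n\le x''$. Then $\Psi_n$ attains its minimum in $[t',t'']$, and its slope there is at most $x''-x'$ in modulus. Hence
\begin{equation}\label{eq:area}
\Psi_n\le\min_{[0,H]}\Psi_n+(t''-t')(x''-x')\qquad\text{on }[t',t''].
\end{equation}

We now walk down $\Gamma$. As long as $t_kx_k>\alpha$, continuity provides a point $(t_{k+1},x_{k+1})$ of $\Gamma$ between the origin and $(t_k,x_k)$ with
\[
(t_k-t_{k+1})(x_k-x_{k+1})=\alpha .
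\]
After $p$ steps the Cauchy--Schwarz inequality gives $p\sqrt\alpha\le\sqrt{NH}$. So the walk ends at some $p\le\sqrt{NH/\alpha}$ with $t_px_p\le\alpha$. By \eqref{eq:area}, the inequality \eqref{eq:served} holds on $[t_{k+1},t_k]$ whenever $x_{k+1}\le n\le x_k$. The reciprocal lengths telescope:
\[
\sum_{k=0}^{p-1}\frac1{t_k-t_{k+1}}=\sum_{k=0}^{p-1}\frac{x_k-x_{k+1}}\alpha\le\frac N\alpha .
\]

The remaining indices $0\le n\le x_p$ are served by $[0,\tau]$. Indeed, let $s\le t_p$ minimize $\Psi_n$. On $[0,s]$ we have \eqref{eq:served}, by \eqref{eq:area} applied to the origin and $(t_p,x_p)$. For $s\le t\le\tau$ we have
\[
\Psi_n(t)\le\Psi(0)+\alpha-ns\le\Psi_n(s)+\alpha .
\]
Finally, assign one interval to each $n$ and discard the unused ones. At most $N+1$ are left.
\end{proof}

\begin{corollary}\label{cor:majorant}
In Lemma \ref{lem:cover} suppose also that $\Psi\ge\phi$ on $[0,H]$, and let $\lambda>0$. Let $\log\rho_k$ be the midpoint of $J_k$, and let $m_k=\lceil2\lambda/|J_k|\rceil$. Then
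\[
\sum_{k=1}^Km_k\le2\lambda\Big(\frac N\alpha+\frac1\tau\Big)+K,
\]
and if $J_k$ is the interval assigned to $n$, then
\begin{equation}\label{eq:En}
|\hat a_n(m_k,\rho_k)-a_n|\le E_n:=\epsilon_\lambda\exp\Big(\alpha+\min_{[0,H]}\Psi_n\Big).
\end{equation}
\end{corollary}
\begin{proof}
The first bound is immediate. For the second, apply Corollary \ref{cor:local} with $h=|J_k|/2$ and use \eqref{eq:served}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $f\not\equiv0$ be analytic on and inside $\E_R$. Let $N\ge1$, $A>1$, $0<\epsilon<1$ and $L=\log\epsilon^{-1}$, and let $1<\rho_0\le R$ satisfy $M(\rho_0)\le AM(1)$. Then there are radii $\rho_1,\ldots,\rho_K\in(1,R)$, independent of $\epsilon$, and positive integers $m_1,\ldots,m_K$ with
\begin{equation}\label{eq:S}
S:=\sum_{k=1}^Km_k\le4L\Big(\frac N{\log A}+\frac1{\log\rho_0}\Big)+N+1,
\end{equation}
such that for each $0\le n\le N$ there is an index $k=k(n)$ with
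\[
M(\rho_k)\rho_k^{-n}\le A\omega_n
\qquad\text{and}\qquad
|\hat a_n(m_k,\rho_k)-a_n|\le\Big(1+\frac3L\Big)A\epsilon\,\omega_n .
\]
In particular, if $a_n\neq0$ the relative error is at most $(1+3/L)A\kappa^*(n)\epsilon$. Given the $\rho_k$, $m_k$ and $k(n)$, all $N+1$ approximations are obtained from $S$ samples in $\mathcal{O}(N+S\log S)$ operations.
\end{theorem}
\begin{proof}
Take $\Psi=\phi$, $\alpha=\log A$, $\tau=\log\rho_0$ and $\lambda=2L$ in Corollary \ref{cor:majorant}. Since $2/(e^{2L}-1)=\epsilon/\sinh L\le\epsilon/L$, we have $\epsilon_\lambda\le(1+3/L)\epsilon$. The computation consists of one FFT of length $m_k$ for each $k$ and one rescaling for each $n$.
\end{proof}

\begin{remark}
The bound \eqref{eq:S} does not involve $R$. It therefore stays the same when $R$ is increased to make $\omega_n$ reach or approach the optimum over all ellipses of analyticity.
\end{remark}

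\begin{remark}
The proof uses only that $g$ is analytic on $1\le|u|\le R$ and that $\phi$ is convex and nondecreasing on $[0,H]$. Applied to $(u-u^{-1})g(u)=\sum_{n\ge0}b_n(u^{n+1}-u^{-n-1})$, with $N+1$ in place of $N$, it gives the same result for the Chebyshev coefficients $b_n$ of the second kind. Applied to $f(r_0u)$, with $r_0>0$ as small as we please, it gives the result for Taylor coefficients and the optimal circles of \cite{B}.
\end{remark}

\subsection{Explicit contours for entire functions}

For the class of entire functions in \cite[Thm.~3.6]{WH}, the contours can be written down and fewer nodes suffice. We allow a constant factor in the asymptotics of $M$, as is needed for $e^x$. In this subsection $\omega_n$ is the minimum over all $\rho\ge1$.

\begin{theorem}\label{thm:entire}
Let $f$ be entire with $M(\rho)\sim c\,e^{\mu\rho^\nu}\rho^\varsigma$ as $\rho\to\infty$, where $c,\mu,\nu>0$ and $\varsigma$ is real. Fix $A>1$ and $0<\epsilon\le10^{-6}$, put $\alpha=\log A$ and $\lambda=\log(2/\epsilon)$, and define
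\[
n_j=2\nu\alpha j^2,\qquad
\rho_j=\Big(\frac{n_j}{\mu\nu}\Big)^{1/\nu},\qquad
m_j=\Big\lceil2\nu j\big(\alpha+\sqrt{\alpha\lambda}\big)\Big\rceil .
\]
Then the following hold.
\begin{enumerate}
\item If $j$ is large enough and $2\nu\alpha(j-\frac12)^2\le n<2\nu\alpha(j+\frac12)^2$, then
\[
|\hat a_n(m_j,\rho_j)-a_n|\le3A\epsilon\,\omega_n .
\]
\item As $N\to\infty$, all of $a_0,\ldots,a_N$ can be computed with this accuracy from
\[
\Big(\frac12+\frac12\sqrt{\frac{\log(2/\epsilon)}{\log A}}+o(1)\Big)N
\]
samples on $(1+o(1))\sqrt{N/(2\nu\alpha)}$ ellipses.
\item A set of radii that contains, for each $n\le N$, some $\rho\ge1$ with $M(\rho)\rho^{-n}\le A\omega_n$ has at least $(1-o(1))\sqrt{N/(2\nu\alpha)}$ elements.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $t(x)=\frac1\nu\log\frac x{\mu\nu}$. As $x\to\infty$ we have, uniformly for $|s|\le1$,
\[
\phi_x(t(x)+s)-\phi_x(t(x))=\frac x\nu\big(e^{\nu s}-1-\nu s\big)+\varsigma s+o(1).
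\]
For $s=\xi/\sqrt{\nu x}$ the right-hand side tends to $\xi^2/2$, locally uniformly in $\xi$. By convexity the minimum of $\phi_x$ is eventually attained in $|\xi|\le1$. Therefore
\begin{equation}\label{eq:gauss}
\phi_x\big(t(x)+\xi/\sqrt{\nu x}\big)-\min\phi_x\to\xi^2/2
\qquad\text{locally uniformly in }\xi .
\end{equation}

Let $n$ lie in the $j$-th block and let $j\to\infty$. Then $n/n_j\to1$ and $|t(n_j)-t(n)|\sqrt{\nu n}\le\sqrt{2\alpha}+o(1)$, uniformly in $n$. Since $\log\rho_j=t(n_j)$, \eqref{eq:gauss} gives $M(\rho_j)\rho_j^{-n}\le(A+o(1))\omega_n$. Note also that $m_j\ge(\sqrt{2\alpha}+\sqrt{2\lambda})\sqrt{\nu n_j}$.

First apply \eqref{eq:mean} with $x=n_j$ and $h=1/\sqrt{\nu n_j}$. By \eqref{eq:gauss}, $\rho_j^x\Lambda_x=(\sqrt e+o(1))M(\rho_j)$. As $\pi\sqrt{e/(2\lambda)}<0.97$, the perturbation error \eqref{eq:noise} is at most $(1.97+o(1))A\epsilon\omega_n$.

Next apply \eqref{eq:alias} with $h=\sqrt{2\lambda/(\nu n_j)}$. Now
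\[
\Lambda_n\le\omega_n\exp\big((\sqrt\alpha+\sqrt\lambda)^2+o(1)\big),\qquad m_jh\ge2\sqrt{\alpha\lambda}+2\lambda .
\]
So the aliasing error is at most $2\omega_ne^{\alpha-\lambda+o(1)}/(1-e^{-2\lambda})\le(1.01+o(1))A\epsilon\omega_n$. This proves the first assertion.

The finitely many indices it leaves out are handled by Theorem \ref{thm:main}, at a cost independent of $N$. Summing $m_j$ over $j\le\sqrt{N/(2\nu\alpha)}+1$ then gives the second assertion.

For the third, \eqref{eq:gauss} and convexity show that $M(\rho)\rho^{-n}\le A\omega_n$ forces $|\log\rho-t(n)|\le(\sqrt{2\alpha}+o(1))/\sqrt{\nu n}$ as $n\to\infty$. If one radius serves both $n$ and $n'>n$, it follows that
\[
\tfrac12\log(n'/n)\le(\sqrt{2\nu\alpha}+o(1))/\sqrt n,
\qquad\text{hence}\qquad
\sqrt{n'}-\sqrt n\le\sqrt{2\nu\alpha}+o(1).
\]
The numbers $\sqrt n$ with $n\le N$ extend over $[0,\sqrt N]$ and their spacing tends to zero. The claim follows.
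\end{proof}

\begin{example}
For $f(x)=e^x$ we have $M(\rho)=2I_0(\frac12(\rho+\rho^{-1}))$, so that $\mu=\frac12$ and $\nu=1$. With $\epsilon=10^{-16}$ and $A=10$, fewer than $2.52N$ samples give all of $a_0,\ldots,a_N$ with relative errors at most $30\kappa^*(n)\epsilon$, once $N$ is large. According to \cite[Example 3.8]{WH}, $\kappa^*(n)<1.08$. The rule that produces $a_n$ has only $\mathcal{O}(\sqrt n)$ nodes, far fewer than the sampling condition asks for.
\end{example}

\section{Automatic choice of the radii and the nodes}\label{sec:auto}

We now suppose that, apart from samples, we know only $R$ and a number $B\ge M(R)$. Twice any upper bound for $|f|$ on $\E_R$ will do.

\begin{remark}
If $A\epsilon<1$, no deterministic algorithm can guarantee the error $A\epsilon\omega_0$ from samples and $R$ alone. Suppose it uses the nodes $z_j$ on exact values of $f=1$. For $c>0$, the polynomial $1+c\prod_j(x-z_j)(x-\bar z_j)$ has the same values there. It is positive on $[-1,1]$, so $\omega_0=a_0$, and $a_0\to\infty$ as $c\to\infty$.
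\end{remark}

\subsection{Computing a convex majorant}

Corollary \ref{cor:majorant} needs only a close convex majorant of $\phi$. The difficulty is circular: to estimate $\phi(t)$ cheaply by \eqref{eq:mean}, one must already know how much the slope of $\phi$ varies near $t$. We get around this by bisection, with each level certifying the node counts of the next. To start the process we cap the slope at a parameter $D>0$. Define
\[
\ell(t)=\log B+D(|t|-H),\qquad
\Phi(t)=\begin{cases}\max\{\phi(t),\ell(t)\},&|t|\le H,\\ \ell(t),&|t|\ge H.\end{cases}
\]
The two definitions agree at $\pm H$ because $B\ge M(R)$. Since $\Phi\ge\ell$ with equality at $H$, the left derivative of $\Phi$ at $H$ is at most $D$. Thus $\Phi$ is even and convex on $\mathbb R$, with slopes in $[-D,D]$.

The following procedure resembles the sandwich algorithms for approximating a convex function \cite{Rote}. Here, however, the cost of each function value depends on what has been certified so far.

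\begin{lemma}\label{lem:profile}
Let $0<\gamma\le\frac12$, $\epsilon\le\gamma/20$ and $D\ge\max\{2,H,1/H\}$. With $\mathcal{O}(D\log D)$ samples and operations one can compute an even, convex, piecewise linear function $\Psi$ with $\mathcal{O}(D)$ pieces such that
\[
\Phi\le\Psi\le\Phi+\gamma\qquad\text{on }[-H,H].
\]
The implied constants depend only on $\gamma$.
\end{lemma}
\begin{proof}
Put $\eta=\gamma/5$. For an interval $I$, let $V(I)$ be the total increase of $\Phi'$ over the interior of $I$, so that $V(\mathbb R)=2D$. Let $kI$ be the interval concentric with $I$ and $k$ times as long.

\emph{One value.} Suppose we know a number $w>0$ such that
\begin{equation}\label{eq:window}
[t-w,t+w]\subset[-H,H],\qquad wV([t-w,t+w])\le2 .
\end{equation}
Take $m=\lceil35/(\eta w)\rceil$ samples and set $y(t)=\log\max\{\hat M_m(e^t),e^{\ell(t)}\}$. We claim that
\begin{equation}\label{eq:y}
|y(t)-\Phi(t)|\le\eta .
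\end{equation}
Let $x$ be the midpoint of the range of slopes of $\Phi$ on $(t-w,t+w)$. For $|s-t|\le w$ we have $\phi_x(s)\le\Phi_x(s)\le\Phi_x(t)+1$. Hence \eqref{eq:mean} gives
\[
|M_m(e^t)-M(e^t)|\le\frac{\pi e}{mw}\,e^{\Phi(t)}\le\frac\eta4\,e^{\Phi(t)} .
\]
With \eqref{eq:noise} and $\epsilon\le\eta/4\le1/40$ we get $|\hat M_m(e^t)-M(e^t)|\le0.51\eta e^{\Phi(t)}$. Taking the maximum with $e^{\ell(t)}$ does not increase the difference. So $|e^{y(t)-\Phi(t)}-1|\le0.51\eta$, which implies \eqref{eq:y}. For $|t|\ge H$ we set $y(t)=\ell(t)$, which is exact and needs no samples.

\emph{Bisection.} To \emph{examine} an interval $J=[s,s+h]$ means to compute $y$ at the eight points $s+jh$, $-3\le j\le4$, and then the number
\[
W(J)=y(s+4h)-y(s+3h)-y(s-2h)+y(s-3h)+4\eta .
\]
Convexity and \eqref{eq:y} give
\begin{equation}\label{eq:W}
hV(5J)\le W(J)\le hV(7J)+8\eta .
\end{equation}
If $W(J)\le9\eta$, we accept $J$. Otherwise we bisect $J$ and examine both halves.

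We must supply a valid $w$ for each point. The first interval is $[0,H]$. Only $t=0$ needs samples, and $w=1/D$ satisfies \eqref{eq:window}. For the halves of a bisected interval $J$ we take
\[
w=\min\{h/2,\ 2h/W(J)\}.
\]
The points $t$ to be treated are multiples of $h/2$ in $[s-\frac32h,s+\frac52h]$, so $[t-w,t+w]\subset5J$. The second condition in \eqref{eq:window} then follows from \eqref{eq:W}. The first holds whenever $|t|<H$, because $H$ is also a multiple of $h/2$. By induction, every computed value satisfies \eqref{eq:y}.

\emph{Cost.} If $J$ is bisected, then \eqref{eq:W} gives $hV(7J)>\eta$ and $W(J)\le9hV(7J)$. Hence $1/w\le(2/\eta+9/2)V(7J)$, and examining both halves takes $\mathcal{O}(1+V(7J))$ samples. For the dyadic intervals of a given length $h$, each point lies in the interior of at most seven of the $7J$. So $\sum V(7J)\le14D$, and at most $\min\{H/h,\,14Dh/\eta\}$ of these intervals are bisected.

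Summing over $h=2^{-k}H$, we find $\mathcal{O}(\sqrt{DH})=\mathcal{O}(D)$ bisections in all. None occurs when $2Dh\le\eta$, so there are $\mathcal{O}(\log D)$ levels. The total number of samples is $\mathcal{O}(D\log D)$.

\emph{The majorant.} The accepted intervals partition $[0,H]$. Let $\Psi$ be the lower convex hull of the points $(\pm t,y(t)+\eta)$, where $t$ runs through their endpoints. These points lie on or above the graph of the convex function $\Phi$, so $\Psi\ge\Phi$. On an accepted interval $J$, the chord of $\Phi$ exceeds $\Phi$ by at most $|J|V(J)/4\le9\eta/4$. Therefore $\Psi\le\Phi+9\eta/4+2\eta\le\Phi+\gamma$.
\end{proof}

\subsection{The complete algorithm}

It remains to make $D$ so large that the cap $\ell$ has no real effect on the first $N+1$ coefficients. This can be recognized from $\Psi$. The cost will be expressed through
\begin{equation}\label{eq:Dstar}
D_*=N+\log R+\frac{1+\log(B/M(r))}{\log(R/r)+1/N},\qquad r=\rho^*(2N),
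\end{equation}
where $r$ is any minimizer in \eqref{eq:omega} for the index $2N$. The algorithm is given neither $r$ nor $D_*$.

\begin{theorem}\label{thm:auto}
For each $A>1$ there are constants $\epsilon_0,C>0$ and a deterministic algorithm with the following property. Let $f\not\equiv0$ be analytic on and inside $\E_R$. The algorithm receives $R$, a bound $B\ge M(R)$, an integer $N\ge\max\{2,1/\log R\}$ and the accuracy $\epsilon\le\epsilon_0$ of the samples. It returns numbers $\hat a_n$ and $E_n$ such that
\[
|\hat a_n-a_n|\le E_n\le A\epsilon\,\omega_n,\qquad0\le n\le N .
\]
The radius $\rho$ that it uses for $a_n$ satisfies $M(\rho)\rho^{-n}\le A\omega_n$. It takes at most $S=CD_*\log(D_*/\epsilon)$ samples and $\mathcal{O}(S\log S)$ operations.
\end{theorem}
\begin{proof}
Put $\gamma=\min\{\frac12,\frac16\log A\}$ and $\epsilon_0=\gamma/20$. Starting from $D=N+H$, the algorithm proceeds as follows.
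\begin{enumerate}
\item Compute $\Psi$ by Lemma \ref{lem:profile}.
\item Find the largest $s\in[0,H]$, if there is one, with
\begin{equation}\label{eq:above}
\Psi(s)\ge\ell(s)+2\gamma .
\end{equation}
Go to step 3 if $s$ exists and satisfies one of the conditions
\[
\text{(a)}\ \ s\ge H-\gamma/N,\qquad
\text{(b)}\ \ s\ge1/N\ \text{ and }\ \Psi(s)-\Psi(s-1/N)\ge1+\gamma .
\]
Otherwise double $D$ and return to step 1.
\item Apply Corollary \ref{cor:majorant} with $\alpha=2\gamma$, $\tau=\gamma/D$ and $\lambda=\log\epsilon^{-1}+\pi/\gamma$. Return the trapezoidal sums and the bounds $E_n$ of \eqref{eq:En}.
\end{enumerate}
Step 3 is legitimate, since $\tau\le H$ and $\Psi(\tau)\le\Phi(\tau)+\gamma\le\Psi(0)+2\gamma$.

We first note that every $s\in[0,H]$ satisfying \eqref{eq:above} has the property
\begin{equation}\label{eq:tight}
\phi\le\Psi\le\phi+\gamma\qquad\text{on }[0,s].
\end{equation}
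Indeed, $\Phi(s)>\ell(s)$, so $\phi-\ell$ is positive at $s$. This function is convex on $[0,H]$ and nonpositive at $H$. It is therefore positive on $[0,s]$, and $\Phi=\phi$ there.

\emph{Accuracy.} Suppose step 3 is reached, and let $0\le n\le N$ and $s\le t\le H$. In case (a), the monotonicity of $\phi$ gives $\phi_n(t)\ge\phi_n(s)-\gamma$. In case (b), \eqref{eq:tight} gives $\phi(s)-\phi(s-1/N)\ge1$. The slope of $\phi$ beyond $s$ is then at least $N$, so $\phi_n(t)\ge\phi_n(s)$. In both cases
\[
\min_{[0,H]}\Psi_n\le\min_{[0,s]}\phi_n+\gamma\le\log\omega_n+2\gamma .
\]
By \eqref{eq:served}, the radius used for $a_n$ has $M(\rho)\rho^{-n}\le e^{4\gamma}\omega_n$. Moreover $\pi/\lambda\le\gamma$ and $e^\lambda-1\ge\pi/(\gamma\epsilon)$, so $\epsilon_\lambda\le(1+2\gamma)\epsilon$. Thus $E_n\le e^{6\gamma}\epsilon\omega_n\le A\epsilon\omega_n$.

\emph{Termination.} We show that step 3 is reached if $D\ge6D_*/\gamma$. Put
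\[
t_*=\log r,\qquad b=\log(B/M(r))\ge0,\qquad d=H-t_*+1/N .
\]
By the choice of $r$,
\begin{equation}\label{eq:support}
\phi(t)\ge\phi(t_*)+2N(t-t_*),\qquad0\le t\le H .
\end{equation}
Let $s'=t_*+1/N$ if $d\ge3/N$, and $s'=H-\gamma/N$ otherwise. In both cases $s'\in[0,H]$ and $H-s'\ge\gamma d/3$, and \eqref{eq:support} gives $\phi(s')\ge\phi(t_*)-2\gamma$. Since $D_*\ge(1+b)/d$, we obtain $D(H-s')\ge2(1+b)$ and
\[
\ell(s')=\phi(t_*)+b-D(H-s')\le\phi(t_*)-2\le\phi(s')-2\gamma .
\]
So $s'$ satisfies \eqref{eq:above}, and the point $s$ of step 2 exists with $s\ge s'$. If $d<3/N$, then (a) holds. If $d\ge3/N$, then \eqref{eq:tight} and \eqref{eq:support} give
\[
\Psi(s')-\Psi(s'-1/N)\ge2-\gamma\ge1+\gamma,
\]
and (b) follows from the convexity of $\Psi$.

\emph{Cost.} The final value of $D$ is at most $12D_*/\gamma$. All passes through steps 1 and 2 together thus take $\mathcal{O}(D_*\log D_*)$ samples and operations. Step 3 takes $\mathcal{O}(\lambda D_*)$ samples. The curve $\Gamma$ of Lemma \ref{lem:cover} is now a staircase with $\mathcal{O}(D_*)$ steps. The walk has $\mathcal{O}(\sqrt{NH})=\mathcal{O}(D_*)$ points, and each is found from a linear equation. One sweep of $\mathcal{O}(D_*)$ operations therefore yields the intervals, their assignment and the minima of the $\Psi_n$. The FFTs take $\mathcal{O}(S\log S)$ operations.
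\end{proof}

\subsection{Examples}

The following examples show that crude information about $f$ suffices for a nearly linear cost.

\begin{example}
Let $f$ be entire, and suppose we know constants $c_1,c_2,\nu>0$ with
\[
c_1\rho^\nu\le\log M(\rho)\le c_2\rho^\nu\qquad\text{for large }\rho .
\]
Put $q=(2c_2/c_1)^{1/\nu}$, and let $r$ minimize $M(\rho)\rho^{-2N}$ over all $\rho\ge1$. Then $r\to\infty$ with $N$, and the slope of $\phi$ on $[0,\log r]$ is at most $2N$. For large $N$ this gives
\[
\tfrac12c_1r^\nu\le\log M(r)-\log M(r/q)\le2N\log q .
\]
Choose $R=2(4N\log q/c_1)^{1/\nu}\ge2r$ and $B=\exp(c_2R^\nu)$. Then $\omega_0,\ldots,\omega_N$ are the minima over all ellipses, and $D_*=\mathcal{O}(N)$. The algorithm takes $\mathcal{O}(N\log(N/\epsilon))$ samples, although $B$ may be too large by a factor exponential in $N$.
\end{example}

\begin{example}
Let $f$ be analytic inside $\E_{\rho_{\max}}$, where $\rho_{\max}<\infty$ is known. Fix $\delta>0$ and, for large $N$, take $R=\rho_{\max}e^{-\delta/N}$. By \S\ref{sec:model}, the restriction to $\rho\le R$ costs at most a factor $e^\delta$ in accuracy. From \eqref{eq:Dstar} we always have
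\begin{equation}\label{eq:crude}
D_*\le N\big(2+\log(B/M(1))\big)+\log R .
\end{equation}
If $f$ is bounded, as is $\sqrt{c-x}$ with $c>1$, then a constant $B$ gives $D_*=\mathcal{O}(N)$. If $f$ grows at most like a power of the reciprocal distance to $\E_{\rho_{\max}}$, as it does near poles, then any valid bound $B$ that is polynomial in $N$ gives $D_*=\mathcal{O}(N\log N)$.
\end{example}

\section{A lower bound for the number of samples}\label{sec:lower}

One may ask whether other nodes, or a nonlinear method, could avoid the factor $\log\epsilon^{-1}$. We show that they cannot, even for one coefficient and even if $M$ is known in advance up to a factor of three. Let $\mathcal F_R$ be the set of complex polynomials $f$ with $|f-1|\le\frac12$ on $\E_R$. For these functions $1\le M\le3$ on $[1,R]$, so
\begin{equation}\label{eq:class}
R^{-n}\le\omega_n\le3R^{-n}.
\end{equation}

We write $\langle\,\cdot\,\rangle$ for the mean over $0\le\theta\le2\pi$. We need a form of the Kolmogorov--Smirnov inequality for Cauchy transforms (see \cite[Ch.~3]{D}), and we include the classical proof to fix the constant.

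\begin{lemma}\label{lem:kolmogorov}
Let $s>0$, and let $\sigma$ be a complex measure of total variation $\|\sigma\|$ whose support is compact and avoids the circle $|v|=1/s$. Then
\[
\Big\langle\Big|\int\frac{d\sigma(v)}{1-se^{i\theta}v}\Big|^{1/2}\Big\rangle\le5\|\sigma\|^{1/2}.
\]
\end{lemma}
\begin{proof}
By scaling we may take $s=1$. Suppose first that $\sigma\ne0$ is positive and supported in $|v|<1$. Then $k(\zeta)=\int(1-\zeta v)^{-1}d\sigma(v)$ is analytic with positive real part for $|\zeta|\le1$. So $|k|^{1/2}\le\sqrt2\operatorname{Re}k^{1/2}$, and the mean value property gives $\langle|k(e^{i\theta})|^{1/2}\rangle\le\sqrt{2\|\sigma\|}$.

For $|v|>1$ we write
\[
\frac1{1-e^{i\theta}v}=-e^{-i\theta}\frac{v^{-1}}{1-e^{-i\theta}v^{-1}} .
\]
This reduces the outer part of $\sigma$ to a measure in the unit disc with no larger variation. Each of the two parts is a combination of four positive measures with coefficients $\pm1,\pm i$. The eight masses add up to at most $\sqrt2\|\sigma\|$. By the subadditivity of the square root and the Cauchy--Schwarz inequality, the mean is at most $(16\sqrt2\|\sigma\|)^{1/2}\le5\|\sigma\|^{1/2}$.
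\end{proof}

\begin{theorem}\label{thm:lower}
Let $R>1$, $N\ge1$, $A\ge1$ and $0<\epsilon<1$. Suppose a deterministic algorithm takes at most $m$ samples, at adaptively chosen points of $\mathbb C$, and returns $a_N$ with error at most $A\epsilon\omega_N$ for every $f\in\mathcal F_R$ and all admissible sample errors. Then
\[
m\ge\frac N8\Big(\frac{\log\epsilon^{-1}}{\log(1300A)}-2\Big).
\]
\end{theorem}
\begin{proof}
We first pass to a linear formula, by the duality argument customary in optimal recovery \cite{MR}. We then show that an associated rational function has high degree.

\emph{A linear formula.} Answer every query with the value $1$, and let $z_1,\ldots,z_l$ be the queried points on or inside $\E_R$. Let $p$ be a polynomial with $|p|<\frac12$ on $\E_R$ and $|p(z_j)|<\epsilon/2$ for all $j$. If $p$ also vanishes at the other queried points, then our answers are admissible samples of both $1+p$ and $1-p$. The output is the same for both, so \eqref{eq:class} gives $|a_N(p)|\le3A\epsilon R^{-N}$.

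The vanishing condition can be dropped. For each queried point $z'$ outside $\E_R$, multiply $p$ by $1-T_k/T_k(z')$. As $k\to\infty$, this factor tends to $1$ uniformly on and inside $\E_R$. By homogeneity, every polynomial $p$ therefore satisfies
\[
R^N|a_N(p)|\le6A\max\Big\{\epsilon\max_{\E_R}|p|,\ \max_j|p(z_j)|\Big\}.
\]

Write $z_j=z(u_j)$ with $1\le|u_j|\le R$, and let $Z$ consist of the points $u_j/R$ and $1/(u_jR)$. It has at most $2m$ elements, all in $0<|v|\le1$. Given a polynomial $F(v)=\sum F_kv^k$, take $p=2\sum F_kR^{-k}T_k$, so that $p(z(u))=F(u/R)+F(1/(uR))$. We obtain
\[
|F_N|\le6A\max\Big\{\epsilon\max_{|v|=1}|F(v)|,\ \max_{v\in Z}|F(v)|\Big\}.
\]
By the Hahn--Banach and Riesz theorems there are weights $w_v$ and a measure $\sigma$ on the unit circle such that, for all polynomials $F$,
\[
F_N=\sum_{v\in Z}w_vF(v)+\int F\,d\sigma,\qquad
\sum_{v\in Z}|w_v|\le6A,\qquad\|\sigma\|\le6A\epsilon .
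\]
By uniform approximation this also holds for $F(v)=v^N/(1-\zeta v)$ with $|\zeta|<1$. Hence the rational function
\[
q(\zeta)=1-\sum_{v\in Z}\frac{w_vv^N}{1-\zeta v}
\]
equals $\int v^N(1-\zeta v)^{-1}d\sigma(v)$ in the unit disc. Lemma \ref{lem:kolmogorov} gives
\begin{equation}\label{eq:small}
\langle|q(s_0e^{i\theta})|^{1/2}\rangle\le5\sqrt{6A\epsilon},\qquad0<s_0<1 .
\end{equation}

\emph{The function $q$ grows slowly on half of the rays.} Since $q(\infty)=1$, it is a product of at most $2m$ factors $(\zeta-c)/(\zeta-c')$. We have
\[
s\frac{\partial}{\partial s}\log|se^{i\theta}-c|=\frac12+\frac12\,\frac{s^2-|c|^2}{|se^{i\theta}-c|^2}.
\]
For $s\ne|c|$ the last fraction is a Poisson kernel up to sign, so its modulus has mean $1$. The terms $\frac12$ cancel within each factor. Integrating in the radius, we get for $s>1$
\[
\Big\langle\Big|\log\Big|\frac{q(se^{i\theta})}{q(s_0e^{i\theta})}\Big|\Big|\Big\rangle\le2m\log\frac s{s_0}.
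\]
By Markov's inequality there is a set $\Theta\subset[0,2\pi]$ of measure exactly $\pi$ on which
\begin{equation}\label{eq:slow}
|q(se^{i\theta})|^{1/2}\le(s/s_0)^{2m}|q(s_0e^{i\theta})|^{1/2}.
\end{equation}

\emph{The function $q$ cannot stay small.} Let $s>1$ be such that no point of $Z$ has modulus $1/s$. Write $q=q_1-q_2$, where
\[
q_1(\zeta)=1-\sum_{|v|>1/s}\frac{w_vv^N}{1-\zeta v},\qquad
q_2(\zeta)=\sum_{|v|<1/s}\frac{w_vv^N}{1-\zeta v}.
\]
From now on these functions are evaluated at $\zeta=se^{i\theta}$. The constant $1$ is the transform of a unit mass at $v=0$, so Lemma \ref{lem:kolmogorov} gives
\begin{equation}\label{eq:parts}
\langle|q_1|^{1/2}\rangle\le5\sqrt{7A},\qquad
\langle|q_2|^{1/2}\rangle\le5\sqrt{6A}\,s^{-N/2}.
\end{equation}
The function $q_1$ is analytic for $|\zeta|\ge s$ and equals $1$ at infinity. Hence $\langle\log|q_1|\rangle\ge0$. Applying Jensen's inequality separately on $\Theta$ and on its complement, we find
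\[
1\le\exp\langle\log|q_1|\rangle
\le\Big(\frac1\pi\int_\Theta|q_1|^{1/2}d\theta\Big)\Big(\frac1\pi\int_{[0,2\pi]\setminus\Theta}|q_1|^{1/2}d\theta\Big).
\]
The second factor is at most $10\sqrt{7A}$. In the first we use $|q_1|^{1/2}\le|q|^{1/2}+|q_2|^{1/2}$ together with \eqref{eq:small}--\eqref{eq:parts}. Since $100\sqrt{42}<650$, letting $s_0\to1$ yields
\[
1\le650A\big(s^{2m}\sqrt\epsilon+s^{-N/2}\big).
\]
By continuity this holds for all $s>1$. Choosing $s^{N/2}=1300A$ gives $1\le(1300A)^{1+4m/N}\sqrt\epsilon$, which is the assertion.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $12\le A\le\epsilon^{-1/4}/1300$ and $N\ge\log A/\log R$. Consider the least number of samples with which a deterministic algorithm can compute all of $a_0,\ldots,a_N$ with errors at most $A\epsilon\omega_n$ for every $f\in\mathcal F_R$. This number lies between two positive absolute constant multiples of
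\[
\frac{N\log\epsilon^{-1}}{\log A}.
\]
The same is true if only $a_N$ is required.
\end{corollary}
\begin{proof}
We have $L\ge4\log(1300A)$, so Theorem \ref{thm:lower} gives the lower bound $NL/(16\log(1300A))$. For the upper bound, apply Corollary \ref{cor:majorant} with the constant majorant $\Psi=\log3$ and with $\alpha=\log(A/6)$, $\tau=H$, $\lambda=2L$. Then $\epsilon_\lambda\le2\epsilon$, and $E_n\le A\epsilon R^{-n}\le A\epsilon\omega_n$ by \eqref{eq:class}. The number of samples is at most $4L(N/\alpha+1/H)+N+1=\mathcal{O}(NL/\log A)$.
\end{proof}

\begin{remark}
On $\mathcal F_R$ we may take $B=3$, and then $D_*\le4N+\log R$ by \eqref{eq:crude}. For fixed $A$ and $R$, small $\epsilon$ and $N\le1/\epsilon$, the worst-case number of samples in Theorem \ref{thm:auto} is therefore also optimal on this class, up to a constant factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

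The accuracy of the optimal ellipses is compatible with the FFT. Where the optimal radius moves quickly with $n$, many ellipses are needed, but few coefficients are significant on each and the transforms are short. Where it moves slowly, the transforms are long but each serves many coefficients. The convexity of $\log M$ balances these two effects for every analytic function. It also allows the contours to be found and certified from samples and a single upper bound. For a fixed loss factor and small $\epsilon$, the order $N\log\epsilon^{-1}$ of the number of samples cannot be improved in the worst case by any deterministic algorithm.

Our analysis is theoretical. It treats errors in the samples only, and the constants in \S\ref{sec:auto} and \S\ref{sec:lower} have not been optimized. We leave two questions open:
\begin{itemize}
\item Can the term $D_*\log D_*$, which pays for the search in Theorem \ref{thm:auto}, be reduced to $\mathcal{O}(D_*)$?
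\item Can the non-circular contours of \cite{BW}, which are much better conditioned in the presence of branch points, be shared between coefficients at a similar cost?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{B} F.~Bornemann. Accuracy and stability of computing high-order derivatives of analytic functions by Cauchy integrals. \emph{Found. Comput. Math.}, 11:1--63, 2011.

\bibitem{BW} F.~Bornemann and G.~Wechslberger. Optimal contours for high-order derivatives. \emph{IMA J. Numer. Anal.}, 33:403--412, 2013.

\bibitem{Bui} H.~D. Bui. Faster stable numerical polynomial multiplication. arXiv:2610.00387, 2026.

\bibitem{D} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, New York, 1970.

\bibitem{F} B.~Fornberg. Numerical differentiation of analytic functions. \emph{ACM Trans. Math. Software}, 7:512--526, 1981.

\bibitem{IM} R.~Imbach and G.~Moroz. Fast evaluation and root finding for polynomials with floating-point coefficients. In \emph{Proceedings of ISSAC 2023}. arXiv:2302.06244.

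\bibitem{LS} J.~N. Lyness and G.~Sande. Algorithm 413: ENTCAF and ENTCRE: evaluation of normalized Taylor coefficients of an analytic function. \emph{Comm. ACM}, 14:669--675, 1971.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, New York, 1977.

\bibitem{Ro} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48:337--361, 1992.

\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman. The exponentially convergent trapezoidal rule. \emph{SIAM Rev.}, 56:385--458, 2014.

\bibitem{vdH} J.~van der Hoeven. Making fast multiplication of polynomials numerically stable. Technical report, Universit\'e Paris-Sud, Orsay, 2008.

\bibitem{VSW} R.~G. Vaughan, N.~L. Scott, and D.~R. White. The theory of bandpass sampling. \emph{IEEE Trans. Signal Process.}, 39:1973--1984, 1991.

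\bibitem{WH} H.~Wang and D.~Huybrechs. Fast and highly accurate computation of Chebyshev expansion coefficients of analytic functions. arXiv:1404.2463, 2014.

\end{thebibliography}

\end{document}
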